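# TESTING LINEARITY UNDER FIXED CENSORING WITHOUT KNOWING THE ERROR DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct a test of linearity for the link of a single-index model whose response is censored at a fixed limit. It keeps its level in finite samples for every continuous error distribution, provided that the error is independent of the covariates. Its power is studied for Hölder links of order $s$, a covariate density bounded above and below on a ball, and a detection probability bounded below. For each log-concave error density we determine, up to logarithmic factors, the smallest $L_2$ departure that a distribution-free test can detect. Our test attains this rate, up to such factors, without knowing the density or $s$. For $s\ge1$ and symmetric beta errors with shape $\alpha\ge1$, we also find the optimal exponents when the error law is known and when the responses are uncensored. Censoring, however light, lowers the exponent exactly when $\alpha<2-1/(2s)$. Not knowing the error law lowers it exactly when $|\alpha-2|<1/(2s)$. For normal errors neither has any effect on the exponent.

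*Key words and phrases:* Detection limit, distribution-free test, log-concave density, minimax separation rate, single-index model, Tobit model.

## 1. Introduction

Responses that are recorded only above a known limit are usually analyzed with the linear model of Tobin (1958). Lewbel and Linton (2002) showed that the regression function can be estimated when both it and the error distribution are unknown. Huang, Li, Liang and Tang (2020) carried this approach over to single-index models and added a test of whether the link is linear.

That test assumes normal errors. It builds on the Tobit specification test of Koul, Song and Liu (2014), and the recent test of Li et al. (2026) also assumes normality. A rejection may therefore reflect a wrong error distribution rather than a nonlinear link. Moreover, the estimation theory of Huang et al. requires a covariate value at which nothing is censored, which forces their symmetric errors to be bounded. Two questions follow. How well can linearity be tested when the error law is unknown and possibly bounded? How much is gained by assuming that law to be known?

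For uncensored data with regular errors, the minimax separation rate against $s$-smooth alternatives is $n^{-2s/(4s+1)}$ (Ingster, 1993; Guerre and Lavergne, 2002). Tests based on one fixed quantile avoid a parametric error law and have asymptotic guarantees. See Zheng (1998), Horowitz and Spokoiny (2002) and, for censored medians, Wang (2007).

Errors with a sharp endpoint allow faster estimation (Hall and Van Keilegom, 2009; Jirak, Meister and Reiß, 2014). The closest testing result is that of Reiß and Wahl (2019). For the boundary of a Poisson process of known constant intensity, and $s\le1$, they found the $L_2$ separation rate $n^{-(4s+1)/(4s+4)}$. Adaptation to unknown symmetric log-concave errors has recently been achieved for estimating finite-dimensional parameters (Compton and Valiant, 2025; Compton and Schramm, 2026; Wang and Gao, 2026). We know of no corresponding theory for testing the form of a regression function, with or without censoring.

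In this paper we give a test that is valid for all continuous error laws. Under the conditions of Section 3 on the design, the link and the detection probability, it is optimal up to logarithms for each log-concave law, among all tests with the same validity. The optimal rate is an explicit functional of the observable tail of the error distribution. The two rates quoted above are special cases.

For symmetric beta errors and $s\ge1$, we then separate the cost of censoring from the cost of not knowing the error law. Each is polynomial in $n$ on an explicit range of shapes, and the two ranges are disjoint. The second range includes laws with finite Fisher information, in contrast with classical adaptive estimation (Bickel, 1982).

Section 2 describes the model and the test. Section 3 gives its level, power and optimality. Section 4 evaluates and compares the rates. All proofs are in the Supplementary Materials that follow.

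## 2. Model and Methods

### 2.1 Model

We observe $n\ge3$ independent copies of $(X,Y)$, where
$$Y^*=m(X^\top\beta)-\epsilon,\qquad Y=\max(Y^*,0).\tag{2.1}$$
Here $X\in\mathbb R^d$, and the unit vector $\beta$ and the link $m$ are unknown.

**Assumption A.1.** The error $\epsilon$ is independent of $X$ and has a continuous distribution function $F$.

No symmetry or moment condition is imposed. The null hypothesis is
$$H_0:\ m(u)=\zeta_0+\zeta_1u\ \text{ for some }\zeta_0,\zeta_1.$$
Fix $\eta\in(0,1/4]$. A test is *distribution-free* if it rejects with probability at most $\eta$ whenever $H_0$ and A.1 hold.

### 2.2 Checking a candidate quantile hyperplane

Under $H_0$, each conditional quantile of $Y$ is the positive part of an affine function (Powell, 1986). Let $g$ be an affine function on $\mathbb R^d$ and let $0\le\tau<1$. Given a group of $N$ observations, we check the claim $P\{Y^*>g(X)\mid X\}=\tau$ in two ways.

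The *detection check* examines the region where $g$ is hidden by the limit. With $Q_0=\#\{i:g(X_i)\le0\}$, it objects to $(\tau,g)$ if
$$S=\sum_i\{I(Y_i>0)-\tau\}I\{g(X_i)\le0\}>3\sqrt{\tau Q_0}.$$

A *pair check* is indexed by an affine function $z$, a vector $v$ and a positive integer $M\le n^2$. Its cells are the slabs $\{j-1\le z(x)<j\}$, $j=1,\dots,M$, each split according to whether $v^\top x\ge0$. Put
$$e_i=[I\{Y_i>g(X_i)\}-\tau]\,I\{g(X_i)>0\}.$$
Let $Q$ be the number of ordered pairs $i\ne i'$ with $X_i$ and $X_{i'}$ in the same cell. The check objects if
$$T=\sum_{i\neq i'}e_ie_{i'}\,I(X_i,X_{i'}\text{ are in the same cell})>4\tau\sqrt Q.$$

**Proposition 1.** *Under $H_0$ and A.1, for each $\tau\in(0,1)$ there is an affine $g_\tau$ such that each check objects to $(\tau,g_\tau)$ with probability at most $1/8$.*

### 2.3 The test

*Step 1.* Set $L=\lceil200\{(21d+18)\log n+\log(4/\eta)\}\rceil$ and form $L$ disjoint groups of size $N=\lfloor n/L\rfloor$. If $N<2$, do not reject.

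*Step 2.* Call $(\tau,g)$ *refuted* if one and the same check objects to it in more than half of the groups.

*Step 3.* Reject $H_0$ if, for some $\tau\in\{1/n,\dots,(n-1)/n\}$, the pair $(\tau,g)$ is refuted for every affine $g$.

**Remark 1.** The statistic $T$ is of the type introduced by Zheng (1998). Residual signs were used for finite-sample inference by Dümbgen and Johns (2004) and Chernozhukov, Hansen and Jansson (2009). The combination of majority votes with a Vapnik–Chervonenkis bound comes from median-of-means theory (Depersin, 2020). The power of our test comes from including extreme quantiles, and cells so small that most contain no exceedance. The constants are chosen for the proofs and are too conservative for routine use.

## 3. Asymptotic Properties

The level of the test requires nothing beyond A.1.

**Theorem 1.** *The test of Section 2.3 is distribution-free, for every $n$ and every distribution of $X$.*

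To study power, fix $s>0$, $\lambda\in(0,1)$, and $A\ge1$ large enough that the next assumption can hold.

**Assumption A.2.** $X$ takes values in the ball $\{\|x\|\le2\}$, on which it has a density between $1/A$ and $A$.

**Assumption A.3.** On $[-2,2]$: (i) $\max m-\min m\le A$, and $|m^{(j)}(u)-m^{(j)}(u')|\le A|u-u'|^{s-j}$ for $j=\lceil s\rceil-1$; (ii) $F\{m(u)\}\ge\lambda$.

Assumption A.3(ii) bounds the detection probability from below, as in Huang et al. (2020). A value of $\lambda$ near one means that censoring is light everywhere. We measure nonlinearity by
$$\operatorname{dist}(m)=\inf_{\zeta_0,\zeta_1}\Big[\int_{-1}^1\{m(u)-\zeta_0-\zeta_1u\}^2du\Big]^{1/2}.$$

Let $\mathcal A_F(r)$ be the set of models with error law $F$ that satisfy A.1–A.3 and $\operatorname{dist}(m)\ge r$. The *separation radius* $r_n(F)$ is the infimum of those $r$ for which some distribution-free test has power at least $1-\eta$ throughout $\mathcal A_F(r)$. The competing tests may be tailored to $F$ and $s$.

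The error law enters through its observable tail:
$$\kappa_F(a)=\sup\Big\{\frac{\{F(t')-F(t)\}^2}{F(t')}:\ 0<t'-t\le a,\ \ 0<F(t')\le\frac\lambda2\Big\}.$$
For a nondecreasing function $\omega$ and $t>0$, define
$$\rho(t;\omega)=\sup\big\{a\sqrt w:\ 0<a^{1/(2s)}\le w\le1,\ \ t\,w\,a^{1/(2s)}\omega(a)\le1\big\},\tag{3.1}$$
with $\sup\emptyset=0$. This is nonincreasing in $t$. Replacing $a$ by $ax^{-2s}$ shows that
$$\rho(t/x;\omega)\le x^{2s}\rho(t;\omega)\qquad(x\ge1).\tag{3.2}$$

Below, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ are positive and depend only on $(d,s,A,\lambda,\eta)$, unless stated otherwise.

**Theorem 2.** *Under A.1–A.3, the test of Section 2.3 rejects with probability at least $1-\eta$ whenever*
$$\operatorname{dist}(m)\ge C\sqrt{\log n}\;\rho(n/\log n;\kappa_F).$$

For the lower bound, choose $\mu$ with $F(\mu)=(1+\lambda)/2$. Let $P_x$ be the law of $\max(\mu-x-\epsilon,0)$, and put
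$$\chi_F(a)=\sup_{0\le x\le a}\chi^2(P_x\|P_0).$$

**Theorem 3.** *Let $F$ have a density $f\le B$, and let $c$ depend also on $B$. Then $r_n(F)\ge c\rho(n;\chi_F)$. If in addition $f$ is log-concave, then*
$$c(\log n)^{-2s}\rho(n;\kappa_F)\le r_n(F)\le C(\log n)^{2s+1/2}\rho(n;\kappa_F).\tag{3.3}$$
*The upper bound is attained by the test of Section 2.3, which does not use $F$, $s$, $A$ or $\lambda$.*

**Remark 2.** Formula (3.1) can be read as follows. Bumps of height $a$ have width $h=a^{1/s}$, and each carries information $nh\kappa_F(a)$. If they cover a fraction $w$ of the index range, their total signal $nw\kappa_F(a)$ competes with noise of order $h^{-1/2}$. The constraints say that the bumps are visible neither collectively nor individually.

**Remark 3.** The constants in (3.3) are uniform over log-concave densities bounded by $B$, so $F$ may change with $n$. We do not claim that the powers of $\log n$ are sharp.

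## 4. Examples

In this section the constants may depend on $F$.

**Example 4.1 (smooth errors).** Normal, logistic, Laplace and Student errors, including Cauchy errors, have a positive continuous density, so $\kappa_F(a)\gtrsim a^2$ for $a\le1$. They also have $\chi_F(a)\lesssim a^2$. This is a direct calculation in the normal case, and holds in the other cases because $\log f$ is Lipschitz. Theorems 2 and 3 give
$$n^{-2s/(4s+1)}\lesssim r_n(F)\lesssim\sqrt{\log n}\,(n/\log n)^{-2s/(4s+1)}.$$

**Example 4.2 (bounded errors).** For $1\le\alpha<\infty$, let $F_\alpha$ have density proportional to $(1-y^2)^{\alpha-1}$ on $(-1,1)$. Thus $F_1$ is uniform and $F_2$ is the Epanechnikov law. Let $F_\infty$ be standard normal.

We compare $r_n$ with two other radii, defined with the same alternatives $\mathcal A_F(r)$:

- For $r_n^{\rm U}(F)$, the test must be distribution-free but may use the uncensored responses $Y_i^*$.
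- For $r_n^{\rm K}(F)$, the test uses censored responses but needs level $\eta$ only when the error law is the known $F$.

Write $\approx$ for equality up to powers of $\log n$ as $n\to\infty$.

**Theorem 4.** *Let $s\ge1$ and $1\le\alpha\le\infty$. Put $\gamma=\min(\alpha,2)$ and $\alpha'=\min\{\alpha,2+1/(2s)\}$. Then:*

(i) $r_n(F_\alpha)\approx n^{-2s/(2\gamma s+1)}+n^{-(4s+1)/(4\gamma s+4)}$.

(ii) $r_n^{\rm U}(F_\alpha)\approx n^{-2s/(2\gamma s+1)}$.

(iii) $r_n^{\rm K}(F_\alpha)\approx n^{-(4s+1)/(4\alpha s+4)}$ *if $\alpha\le2$, and* $r_n^{\rm K}(F_\alpha)\approx n^{-1/2+1/\{4(4s+1-\alpha's)\}}$ *if $\alpha>2$.*

Table 1: The exponent $e$ of the separation rate $n^{-e}$, for $s\ge1$.

| Error shape | Censored, $F$ unknown | Uncensored, $F$ unknown | Censored, $F$ known |
|---|---|---|---|
| $1\le\alpha<2-\frac1{2s}$ | $\frac{4s+1}{4\alpha s+4}$ | $\frac{2s}{2\alpha s+1}$ | $\frac{4s+1}{4\alpha s+4}$ |
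| $2-\frac1{2s}\le\alpha\le2$ | $\frac{2s}{2\alpha s+1}$ | $\frac{2s}{2\alpha s+1}$ | $\frac{4s+1}{4\alpha s+4}$ |
| $2<\alpha<2+\frac1{2s}$ | $\frac{2s}{4s+1}$ | $\frac{2s}{4s+1}$ | $\frac12-\frac1{4(4s+1-\alpha s)}$ |
| $\alpha\ge2+\frac1{2s}$, or normal | $\frac{2s}{4s+1}$ | $\frac{2s}{4s+1}$ | $\frac{2s}{4s+1}$ |

Table 1 shows three regimes.

1. If $\alpha<2-1/(2s)$, censoring lowers the exponent for every $\lambda<1$, and knowing $F$ does not help. A narrow dip in the link is seen most easily at the lower endpoint of the response, which censoring hides.
2. If $|\alpha-2|<1/(2s)$, censoring does not affect the distribution-free exponent, but knowing $F$ improves it. Rapid oscillations of the link blur the upper endpoint, and a distribution-free test must allow that the blur belongs to the errors.
3. In the remaining cases the three exponents agree. In particular, when the errors are normal, assuming normality improves the rate by at most a logarithmic factor.

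## Supplementary Materials

For $E\subset[-1,1]$, $|E|$ denotes Lebesgue measure, and sets such as $\{|m-l|>a\}$ are taken within $[-1,1]$. We use the following elementary fact.

(F) *An affine function bounded in absolute value by $x$ on a set with $|E|\ge1$ is bounded by $3x$ on $[-1,1]$.*

### S1. Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Choose $\xi$ with $F(\xi)=\tau$ and let $g_\tau(x)=m(x^\top\beta)-\xi$. Condition on the covariates. The indicators $I\{Y_i^*>g_\tau(X_i)\}$ are then independent Bernoulli($\tau$) variables.

Where $g_\tau(X_i)>0$, they equal $I\{Y_i>g_\tau(X_i)\}$. Hence $T$ has mean zero and variance at most $2\tau^2Q$. Where $g_\tau(X_i)\le0$, they dominate $I(Y_i>0)$. Hence $S$ has nonpositive mean and variance at most $\tau Q_0$. Chebyshev's inequality gives the bounds $1/8$ and $1/9$. ∎

Let $\mathcal E$ be the event that, for all $\tau$ in the grid, all $g$ and all checks, the fraction of groups that object is within $1/5$ of the probability of an objection.

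**Lemma 1.** *For any law of $(X,Y)$, $P(\mathcal E)\ge1-\eta$.*

*Proof.* We use Theorem 2 of Vapnik and Chervonenkis (1971). For $L\ge2/x^2$ independent identically distributed elements, the frequencies of a class of events all lie within $x$ of their probabilities, except with probability at most $4\mathcal N e^{-Lx^2/8}$. Here $\mathcal N$ bounds the number of patterns that the class induces on any $2L$ elements.

Take the groups as elements and $x=1/5$. There are at most $n^4$ choices of $\tau$, the type of check and $M$. Given these, the outcomes on $2L$ groups are determined by the signs of
$$g(X_i),\quad Y_i-g(X_i),\quad v^\top X_i,\quad z(X_i)-j\quad(0\le j\le n^2).$$
These are at most $p=4n^3$ affine functions of the $3d+2$ parameters $(g,v,z)$. They have at most $(2p+1)^{3d+2}\le n^{21d+14}$ sign patterns. Thus $\mathcal N\le n^{21d+18}$, and the choice of $L$ completes the proof. ∎

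*Proof of Theorem 1.* On $\mathcal E$, no pair $(\tau,g_\tau)$ is refuted, because $1/8+1/5<1/2$. ∎

### S2. Proof of Theorem 2

Assume A.1–A.3 and $N\ge2$. On $\mathcal E$, if $(\tau,g)$ is not refuted, then every check objects to it with probability less than $3/4$.

**Lemma 2.** *Let $\tau\le\lambda/2$, and suppose that the detection check objects to $(\tau,g)$ with probability less than $3/4$.*

(a) *We have $p_0:=P\{g(X)\le0\}\lesssim1/N$.*

(b) *Consider a pair check whose $M$ slabs correspond to intervals of length $h$ for $x^\top\beta$ within $[-1,1]$, and for which $v\perp\beta$. Suppose that it too objects with probability less than $3/4$. Suppose also that on each of $k$ nonempty cells, $F\{m(x^\top\beta)-g(x)\}-\tau$ is either everywhere at least $\Delta$ or everywhere at most $-\Delta$, where $0<\Delta\le1$. Then*
$$N^2\Delta^2kh^2\lesssim1+N\tau h\sqrt M.\tag{S.1}$$

*Proof.* (a) Given the covariates, $S$ has mean at least $\lambda Q_0/2$ and variance at most $Q_0$. Suppose that $Np_0$ exceeds a large constant. Then $Q_0\ge Np_0/2$ with probability at least $7/8$, and in that case the check objects with conditional probability at least $7/8$. This is a contradiction, since $49/64>3/4$.

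(b) By A.2 and the symmetry of the ball, each nonempty cell has probability of order $h$. If the $k$ cells have total probability at most $2p_0$, then $N^2\Delta^2kh^2\le(Nkh)^2\lesssim1$ by (a). Assume the contrary.

For a cell $G$, put $\mu_G=E\{e_1I(X_1\in G)\}$ and $v_G=E\{e_1^2I(X_1\in G)\}$. The sum of $|\mu_G|$ over the $k$ cells is at least $c\Delta kh$. By the Cauchy–Schwarz inequality,
$$V:=N^2\sum_G\mu_G^2\gtrsim N^2\Delta^2kh^2.$$
Also $ET=(1-1/N)V\ge V/2$. On $\{g(X_1)>0\}$ we have $e_1^2=(1-2\tau)e_1+\tau(1-\tau)$, so $v_G\le|\mu_G|+C\tau h$. The variance formula for a U-statistic gives
$$\operatorname{Var}T\le4N^3\sum_G\mu_G^2v_G+2N^2\sum_Gv_G^2\lesssim V^{3/2}+N\tau hV+V+M(N\tau h)^2.$$
Finally, $E(\tau\sqrt Q)\lesssim N\tau h\sqrt M$. If $V/(1+N\tau h\sqrt M)$ exceeded a large constant, the inequalities of Chebyshev and Markov would make the check object with probability at least $3/4$. This proves (S.1). ∎

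**Lemma 3.** *There is a constant $C_1$ with the following property. Put*
$$W(a)=\frac{C_1}{N\kappa_F(a)a^{1/(2s)}}.$$
*Suppose that $\mathcal E$ occurs and the test does not reject. Then for each $a\in(0,1]$ with $W(a)\le1$, there is an affine $l_a$ such that*
$$|\{|m-l_a|>4a\}|\le W(a)/2.$$
*This set is empty if $W(a)\le a^{1/(2s)}$.*

*Proof.* Write $\kappa=\kappa_F(a)$. The implied constants below do not depend on $C_1$, which we take large.

*Choice of the quantile.* Take $t<t'$ as in the definition of $\kappa$, such that $\delta=F(t')-F(t)$ satisfies $\delta^2/F(t')\ge\kappa/2$. Then $\delta\ge\kappa/2\ge3/n$, so the middle third of $[F(t),F(t')]$ contains a grid point $\tau$. Choose $\xi\in(t,t')$ with $F(\xi)=\tau$, and let $\Delta=\delta/3$. We have
$$F(\xi+a)\ge\tau+\Delta,\qquad F(\xi-a)\le\tau-\Delta,\qquad\frac\lambda2\ge\tau\ge\frac{\Delta^2}\tau\ge\frac\kappa{18}.\tag{S.2}$$
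Since the test does not reject, some $(\tau,g)$ is not refuted. Define $l_a$ and $v\perp\beta$ by $g(x)+\xi=l_a(x^\top\beta)+v^\top x$. Then
$$m(x^\top\beta)-g(x)=\xi+(m-l_a)(x^\top\beta)-v^\top x.\tag{S.3}$$

*Choice of the cells.* Divide $[-1,1]$ into $\lceil2(A/a)^{1/s}\rceil$ equal blocks, and each block into $6\lceil s\rceil^2$ equal intervals. This gives $M\asymp a^{-1/s}$ intervals of length $h=2/M$. Since $W(a)\le1$, we have $a^{-1/s}\le(N/C_1)^2$, and so $M\le n^2$.

Call a block *bad* if $|m-l_a|>4a$ somewhere on it. On each block, $m-l_a$ is within $a$ of a polynomial of degree at most $\lceil s\rceil$. On a bad block, this polynomial has maximum modulus above $3a$. By Markov's inequality for the derivative of a polynomial, it varies by at most one third of that maximum on any one interval. Hence each bad block contains an interval on which $m-l_a>a$ throughout or $m-l_a<-a$ throughout.

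Over that interval, choose the cell in which $-v^\top x$ has the sign of $m-l_a$, or the whole slab if $v=0$. By (S.2) and (S.3), this cell meets the condition of Lemma 2(b).

*Counting.* Let $k$ be the number of bad blocks. Since $N\tau h\sqrt M\gtrsim N\kappa a^{1/(2s)}\ge1$, (S.1) and (S.2) give $kh\lesssim\sqrt M/(N\kappa)$. This is the first claim when $C_1$ is large.

If $k\ge1$, apply (S.1) to a single such slab, with $M=1$. It gives $(N\kappa h)(N\tau h)\lesssim1+N\tau h$. Since $\tau\ge\kappa/18$, it follows that $N\kappa a^{1/s}\lesssim1$. For large $C_1$, this is incompatible with $W(a)\le a^{1/(2s)}$. ∎

*Proof of Theorem 2.* Since $\kappa_F\le1$, we have $\rho(t;\kappa_F)\ge\min(1,t^{-2s})$. Also $\operatorname{dist}(m)\lesssim1$. Thus the theorem is vacuous, for large $C$, when $n$ is bounded, and in particular when $N<2$. Otherwise put $\rho=\rho(N/C_1;\kappa_F)$. By (3.2), $\rho\lesssim\rho(n/\log n;\kappa_F)$, and we may assume that $\rho<1/2$.

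Suppose that $\mathcal E$ occurs and the test does not reject. Let $2\rho\le a\le1$. Then $W(a)<1$, since otherwise $(a,1)$ would be feasible in (3.1). Either $W(a)\le a^{1/(2s)}$, or $(a,W(a))$ is feasible and $W(a)\le\rho^2/a^2$. In both cases Lemma 3 gives
$$|\{|m-l_a|>4a\}|\le\rho^2/(2a^2).$$

Put $l=l_{2\rho}$. By (F), $|l_a-l|\le24a$ and $|m-l|\lesssim1$ on $[-1,1]$. Therefore $|\{|m-l|>28a\}|\le\rho^2/a^2$ for $2\rho\le a\le1$. Integrating this tail bound gives
$$\operatorname{dist}(m)^2\lesssim\rho^2\log(e/\rho)\lesssim\rho^2\log n.$$
When $\operatorname{dist}(m)$ is larger, the test must therefore reject on $\mathcal E$. ∎

### S3. Proof of Theorem 3

We hide a random link inside the error distribution. A related device gives lower bounds for variance estimation (Shen et al., 2020). Here the link must have the same marginal law at every index value, so we build it from the hard-core process of Matérn (1960).

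Fix $\beta$ and a design satisfying A.2. Constants may now depend on $B$. The next lemma also holds for uncensored data, with $P_x$ replaced by the law of $\mu-x-\epsilon$.

**Lemma 4.** *There are constants $\theta,c_0\in(0,1)$ such that the following holds. Let $0<h\le\theta$, $h^{1/2}\le w\le1$ and $b=c_0h^s$. There is a probability measure $\nu$ on $[0,b]$, with $\nu\{0\}\ge1-w/2$ and $\nu\{b\}\gtrsim w$, that has the following property. Put*
$$\bar P=\int P_x\,d\nu(x),\qquad\chi=\sup_{0\le x\le b}\chi^2(P_x\|\bar P),$$
*and suppose that $nwh^{1/2}\chi\le\theta$. If a test rejects with probability at most $1/3$ when the response is independent of $X$ with law $\bar P$, then its power is below $3/4$ at some member of $\mathcal A_F(cb\sqrt w)$.*

*Proof.* *The prior.* Take a Poisson process on $\mathbb R$ of intensity $w/(2h)$, and keep the points $t_j$ that have no other point within distance $h$. Let $\phi$ be smooth, supported in $[-1/2,1/2]$, with $0\le\phi\le1$ and $\phi=1$ near zero. Set
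$$D(u)=b\sum_j\phi\{(u-t_j)/h\},\qquad m=\mu-D.$$
By stationarity, the law $\nu$ of $D(u)$ does not depend on $u$. The kept points have intensity $we^{-w}/(2h)$, which gives the bounds on $\nu\{0\}$ and $\nu\{b\}$. The bumps have disjoint supports and $F(\mu-b)\ge F(\mu)-Bb$, so A.3 holds when $c_0$ is small.

Place $\lfloor2/(3h)\rfloor$ disjoint intervals of length $3h$ in $[-1,1]$. Independently, and with probability of order $w$, each contains exactly one Poisson point, which lies in its middle third. Such a point is kept, and its bump contributes at least $cb^2h$ to $\operatorname{dist}(m)^2$. Since $w/h\ge\theta^{-1/2}$, for small $\theta$ we have $\operatorname{dist}(m)\ge cb\sqrt w$ with probability at least $5/6$.

*The mixture.* Let $R_x=dP_x/d\bar P-1$, with norms and inner products taken in $L_2(\bar P)$. Then $\|R_x\|^2\le\chi$ and $\int R_x\,d\nu(x)=0$. Consequently $\|R_0\|\le w\sqrt\chi$ and $E\|R_{D(u)}\|^2\le2w\chi$.

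Let $D'$ be an independent copy of $D$, and let $f_U$ be the density of $X^\top\beta$, which is bounded. Cover $[-2,2]$ by consecutive intervals $J_j$ of length $h$, and put
$$Z_j=\int_{J_j}\langle R_{D(u)},R_{D'(u)}\rangle f_U(u)\,du.$$
Then $EZ_j=0$, $EZ_j^2\lesssim h^2w^2\chi^2$ and $n|Z_j|\lesssim nh\chi\le\theta$. The variable $Z_j$ depends only on Poisson points within $3h/2$ of $J_j$. Hence the $Z_j$ in each residue class modulo 4 are independent.

Let $\Pi$ be the mixture law of the sample. Let $\Pi_0$ be its law when the response is independent of $X$ with law $\bar P$. Hölder's inequality, together with $e^x\le1+x+x^2$ for $|x|\le1$, gives
$$1+\chi^2(\Pi\|\Pi_0)=E\Big(1+\sum_jZ_j\Big)^n\le\prod_j\big(Ee^{4nZ_j}\big)^{1/4}\le e^{Cn^2hw^2\chi^2}\le e^{C\theta^2}.$$
For small $\theta$, the total variation distance is at most $1/6$. The test therefore rejects with probability at most $1/2$ under $\Pi$. Its average power, conditional on $\operatorname{dist}(m)\ge cb\sqrt w$, is at most $3/5$. ∎

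Since $\bar P\ge P_0/2$, the triangle inequality in $L_2(P_0)$ gives, for censored data,
$$\chi\le8\chi_F(b),\qquad\chi^2(\bar P\|P_0)\le w^2\chi_F(b).\tag{S.4}$$

The next lemma is a one-sided $\chi^2$ analogue of the fact that half-lines nearly capture the Hellinger distance between log-concave translates (Compton and Valiant, 2025). Censoring is essential here, since the uncensored divergence is infinite for bounded errors.

**Lemma 5.** *If $f$ is log-concave, then $\chi_F(a)\lesssim\kappa_F(a)\log\{e/\kappa_F(a)\}$.*

*Proof.* Let $0<x\le a$ and $\kappa=\kappa_F(a)$. On $\{f>0\}$, the function $R(y)=1-f(y-x)/f(y)$ is at most one, and it is nonincreasing by log-concavity. Below $\mu$, the density $f(\cdot-x)$ vanishes wherever $f$ does. For $y\le\mu$, put $G(y)=F(y)-F(y-x)=\int_{-\infty}^yRf$. Then
$$\chi^2(P_x\|P_0)=\int_{-\infty}^\mu R^2f+\frac{G(\mu)^2}{1-F(\mu)}.$$

Monotonicity gives $R(y)F(y)\le G(y)$. Hence $R_+^2(y)\le\min\{1,\kappa/F(y)\}$ when $F(y)\le\lambda/2$, and $R_+^2(y)\le2\kappa/\lambda$ for larger $y$. Therefore
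$$K:=\int_{-\infty}^\mu R_+^2f\lesssim\kappa\log(e/\kappa),\qquad0\le G(y)\le\sqrt K.$$
For the negative part,
$$R(y)\{1-F(y)\}\ge\int_{(y,\infty)\cap\{f>0\}}Rf\ge-G(y).$$
Since $1-F(y)\ge(1-\lambda)/2$ for $y\le\mu$, both $R_-^2$ and the last term of the divergence are $O(K)$. ∎

*Proof of Theorem 3.* Let $(a,w)$ be feasible for $\rho(n;\chi_F)$, and apply Lemma 4 with $h=(\theta/8)^2a^{1/s}$. Then $b\le a$ and $b\asymp a$, and the condition of the lemma holds by (S.4). The law $\bar P$ is that of a null model, with constant link $\mu$ and continuous error law $F*\nu$. The lemma therefore applies to every distribution-free test and gives $r_n(F)\gtrsim a\sqrt w$. This is the first claim.

If $f$ is log-concave, Lemma 5 gives $\chi_F(a)\lesssim\max\{\kappa_F(a),1/n\}\log n$. A pair feasible for $\rho(n;\kappa_F)$ is thus feasible for $\rho\{n/(C\log n);\chi_F\}$. The lower bound in (3.3) follows from (3.2). The upper bound follows from Theorems 1 and 2 and (3.2). ∎

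### S4. Proof of Theorem 4

Write $F=F_\alpha$, with density $f$, and take $n$ large. Constants may depend on $\alpha$. When two tests are combined, each is run with $\eta/2$ and with $L$ enlarged by a constant factor. The counting in Lemma 1 applies to the variants used below.

**Part (i).** For finite $\alpha$ and $0<y\le1$,
$$F(-1+y)\asymp y^\alpha,\qquad F(-1+y)-F(-1+y-a)\asymp\min(a,y)\,y^{\alpha-1}.$$
Thus $\kappa_F(a)\asymp a^\gamma$ for $a\le1$. The same holds for the normal law, because $f^2/F$ is bounded.

In (3.1), the largest value of $w$ is of order $\min\{1,(na^{\gamma+1/(2s)})^{-1}\}$, and $a$ ranges up to order $n^{-s/(\gamma s+1)}$. Up to constants, $a^2w$ is largest either at $a\asymp n^{-2s/(2\gamma s+1)}$, where $w\asymp1$, or at the top of this range, where $w\asymp a^{1/(2s)}$. These give the two terms in (i). Since $f$ is log-concave, Theorem 3 applies.

**Part (ii), lower bound.** Use the uncensored version of Lemma 4 with $w=1$, and let $\bar f=f*\nu$. First let $\alpha$ be finite and $0\le x\le b$.

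Within $2b$ of $\pm1$, monotonicity of $f$ gives
$$f(y-x)\le f(y)+f(y-b)\lesssim\bar f(y).$$
This region contributes $O(b^\alpha)$ to $\chi$. At distance $t\ge2b$ from the endpoints, $|f(y-x)-\bar f(y)|\lesssim bt^{\alpha-2}$ and $\bar f(y)\gtrsim t^{\alpha-1}$. Hence
$$\chi\lesssim b^\alpha+b^2\int_{2b}^1t^{\alpha-3}dt\lesssim b^\gamma\log(1/b).$$
For normal errors, the argument for (S.4) gives $\chi\le8(e^{b^2}-1)$. In either case, $h=n^{-2/(2\gamma s+1)}/\log n$ satisfies the conditions of Lemma 4 and gives the lower bound.

**Part (ii), upper bound.** For $\alpha>2$, use $r_n^{\rm U}\le r_n$. Let $\alpha\le2$. Run the test with $e_i=I\{Y_i^*>g(X_i)\}-\tau$ and without the detection check. Run it again on $-Y_i^*$, which has link $-m$ and the same error law. Reject if either run rejects. The combined test is distribution-free, and (S.1) holds for each run, with $p_0$ replaced by zero in its proof.

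Suppose that $\mathcal E$ occurs for both runs and neither rejects. Put $a_0=CN^{-2s/(2\alpha s+1)}$ with $C$ large. Repeat the proof of Lemma 3 with $t=-1$ and $t'=-1+a_0$, a pair that attains $\kappa_F(a_0)$ up to a constant. Then $\tau\asymp a_0^\alpha$. The unrefuted hyperplanes of the two runs give lines $l^+$ and $-l^-$, where $l^+$ and $l^-$ are each within $4a_0$ of $m$ outside a set of measure $1/2$. By (F), $|l^+-l^-|\le24a_0$ and $|m-l^+|\lesssim1$.

Keep this $\tau$ and these hyperplanes. Form the blocks of Lemma 3 at a scale $a\in[C'a_0,1]$, with $C'$ large. A block on which $|m-l^+|$ exceeds $4a$ contains an interval where $m-l^+>a$ or $l^--m>a/2$. In the corresponding run, one cell over that interval has exceedance probability at least $F(-1+a/2)\ge2\tau$. Thus (S.1) applies with $\Delta\asymp a^\alpha$ and $h\asymp a^{1/s}$, and gives
$$|\{|m-l^+|>4a\}|\lesssim\frac{1+Na_0^\alpha a^{1/(2s)}}{N^2a^{2\alpha+1/s}}\lesssim\Big(\frac{a_0}a\Big)^{2\alpha+1/(2s)}.$$
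The last exponent exceeds 2, so integration gives $\operatorname{dist}(m)\lesssim a_0$.

**Part (iii), lower bound.** It suffices to apply Lemma 4 in a situation where $\bar P^{\otimes n}$ is within $1/12$ in total variation of some $P_x^{\otimes n}$. The latter is a null model with error law $F$, and $\eta+1/12\le1/3$. By Lemma 5, $\chi_F(b)\lesssim b^\gamma\log(1/b)$.

For $\alpha\le2$, take $h=n^{-1/(\alpha s+1)}/\log n$ and $w=h^{1/2}$. By (S.4), both $nwh^{1/2}\chi$ and $n\chi^2(\bar P\|P_0)$ tend to zero. Thus $r_n^{\rm K}\gtrsim h^{s+1/4}$, as required.

For $\alpha>2$, let $\bar x=\int x\,d\nu(x)\le wb$. We claim that the squared Hellinger distance satisfies
$$H^2(\bar P,P_{\bar x})\lesssim w^2b^{\alpha'}.\tag{S.5}$$
For finite $\alpha$, there are three contributions.

- On $-1+2b\le y\le\mu$, Taylor expansion about $\bar x$ gives $|\bar f(y)-f(y-\bar x)|\lesssim wb^2(1+y)^{\alpha-3}$. Since $\alpha'<4$, this region contributes at most $Cw^2b^4\int_{2b}^2t^{\alpha-5}dt\lesssim w^2b^{\alpha'}$.
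- On $y<-1+2b$, we have $(1-w/2)f\le\bar f\le f$. Therefore $\int(\sqrt{\bar f}-\sqrt f)^2\lesssim w^2b^\alpha$ over this region. Over the same region,
$$\int\big\{\sqrt{f(y)}-\sqrt{f(y-\bar x)}\big\}^2dy\le\bar x^2\int\{(\sqrt f)'\}^2\lesssim w^2b^\alpha.$$
- The two censoring probabilities are at least $(1-\lambda)/2$ and differ by $O(wb^2)$.

For normal errors, the same Taylor expansion on the whole line gives $O(w^2b^4)$. This proves (S.5).

Now take
$$h_0=n^{-1/(4s+1-\alpha's)},\qquad w=(nh_0^{\alpha's})^{-1/2},\qquad h=h_0/\log n.$$
Because $2<\alpha'\le2+1/(2s)$, we have $h_0^{1/2}\le w\le1$. Also $nwh_0^{2s+1/2}=1$. Hence $nwh^{1/2}\chi\to0$ and $nH^2(\bar P,P_{\bar x})\to0$. Lemma 4 gives
$$r_n^{\rm K}\gtrsim h^s\sqrt w\approx n^{-1/2}h_0^{-1/4}.$$

**Part (iii), upper bound.** For $\alpha\ge2+1/(2s)$, use $r_n^{\rm K}\le r_n$. Assume that $\alpha<2+1/(2s)$.

Introduce a *mean check*, which objects if $|\sum_ie_i|>3\sqrt{\tau N}$. Put $y_a=-1+a$, where $a$ is zero or a power of two in $[1/n,1]$ with $F(y_a)\le\lambda/2$. A second test rejects if, for every affine $g$, some pair $(F(y_a),g-y_a)$ is refuted by the detection check or the mean check. This test has the required level when the error law is $F$. Indeed, for the true regression function $g$, the proof of Proposition 1 bounds each objection probability by $1/9$. Combine it with the test of Section 2.3.

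Suppose that $\mathcal E$ occurs for both tests and neither rejects. Let $g$ survive the second test, and put $Z=g(X)-m(X^\top\beta)$. Since $\operatorname{Var}e_1\le|Ee_1|+\tau$, survival of the mean check implies $|Ee_1|\lesssim\sqrt{\tau/N}+1/N$. Together with Lemma 2(a), this gives
$$|EF(y_a-Z)-F(y_a)|\lesssim\sqrt{a^\alpha/N}+1/N.\tag{S.6}$$
The case $a=0$ of (S.6) shows that $P(Z\le-t)\lesssim1/(Nt^\alpha)$ for $0<t\le1$.

For the other tail, take a small $a>0$ in the grid and define
$$\psi(x)=\frac{F(y_a-x)-F(y_a)}{f(y_a)}-\frac{F(y_{2a}-x)-F(y_{2a})}{f(y_{2a})}.$$
By log-concavity, $\psi'\ge0$ on $(0,\infty)$ and $\psi'\le0$ on $(-\infty,0)$. Since $\psi(0)=0$, we have $\psi\ge0$. For $x\ge2a$,
$$\psi(x)\ge\int_a^{2a}\psi'=\frac{F(y_a)}{f(y_{2a})}\gtrsim a.$$
Bounding $E\psi(Z)$ by (S.6) now gives $P(|Z|\ge2a)\lesssim(Na^\alpha)^{-1/2}$. This is trivial when $Na^\alpha\le1$, and by monotonicity it holds for all sufficiently small $a$.

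Write $g(x)=l(x^\top\beta)+v^\top x$ with $v\perp\beta$. If $|l(u)-m(u)|\ge2a$, then $|Z|\ge2a$ on at least half of the section of the ball at $u$. By A.2,
$$|\{|m-l|\ge2a\}|\lesssim(Na^\alpha)^{-1/2}.$$
Since $\alpha\le\gamma+1/(2s)$, this measure is at most $1/2$ whenever $W(a)$ is below a small constant. For such $a$, Lemma 3 and (F) give $|l-l_a|\le18a$. It follows that
$$|\{|m-l|>22a\}|\lesssim\min\big\{(Na^\alpha)^{-1/2},\ (Na^{\gamma+1/(2s)})^{-1}\big\},$$
and that this set is empty for $a\ge CN^{-s/(\gamma s+1)}$.

Multiply by $a$ and integrate. For $\alpha\le2$, the first bound gives
$$\operatorname{dist}(m)^2\lesssim N^{-(4s+1)/(2\alpha s+2)}.$$
For $\alpha>2$, split the integral at $a=N^{-s/(4s+1-\alpha s)}$, where the two bounds agree. This gives
$$\operatorname{dist}(m)^2\lesssim N^{-1+1/\{2(4s+1-\alpha s)\}}.$$
Since $N\asymp n/\log n$, part (iii) follows. ∎
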